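# A Sharp Kurtosis Threshold for Kalman Calibration in Treasure Search Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treasure Search Optimization (TSO) treats a Bayesian inverse problem in two stages. A swarm locates the best basin, and $L$ equally tempered Kalman steps then transform the swarm affinely to estimate the posterior mean and covariance. We determine when this estimate becomes exact as the noise level $\gamma$ tends to zero. The forward map is smooth and identifiable, and its components have linearly independent Hessians at the true parameter. The starting cloud has a small width independent of $\gamma$. After standardization it is close to a rotation invariant vector $\xi\in\mathbb R^d$ with exponential tails and at least Gaussian kurtosis.

Suppose that $\mathbb E|\xi|^4>2d(d-1)$ and that the center of the cloud is less than an explicit number of standard deviations from the truth. Then, among $L\le\gamma^{-1/2}$, the Gaussian output approaches the posterior in total variation if and only if $L/\log\log(1/\gamma)\to\infty$. If either inequality is strictly reversed, the method fails for an open set of forward maps: along a sequence of intervals of noise levels, every $L$ up to a small power of $1/\gamma$ gives an output asymptotically singular to the posterior. Well-centered Gaussian clouds therefore succeed for $d\le3$ and can fail for $d\ge5$. The jumps of TSO can be tuned to exceed the threshold in every dimension, and a sufficiently large finite swarm delivers the required cloud with high probability.

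***AMS subject classifications.*** 65C35, 62F15, 93E11, 90C26, 60J76

## 1 Introduction

A particle method for an inverse problem has two tasks. It must find the parameters that explain the data, and it must report how uncertain they are. Consensus-based methods [PTTM17, FKR24, FHKM26] address the first task without derivatives. Ensemble Kalman updates are a common derivative-free tool for the second.

**Kalman updates for nonlinear problems.** The ensemble smoother with multiple data assimilation [ER13] uses the same data $L$ times, in its simplest form with the noise covariance multiplied by $L$. Related tempering ideas appear in ensemble Kalman inversion [ILS13, IY20, CRS22] and progressive Gaussian filtering [Han13].

For linear maps, tempered Kalman updates of a Gaussian prior reproduce the posterior. For nonlinear maps, Kalman updates are in general biased [ESS15, DLL20]. Their behavior as optimizers is analyzed in [CT19]. The closest accuracy theorems that we know concern near-Gaussian and near-linear models [CHSV24, CMSV24], with constants that depend on the noise covariance and on the number of steps. They do not describe a few steps with very precise data, where the nonlinearity across the cloud is initially much larger than the noise.

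**Calibration of the TSO cloud.** Sharma [Sha26] introduced TSO, in which jump-diffusing explorers are coupled to a single hunter. The mean-field equilibrium of the explorers is Gaussian under a variance-matching condition and non-Gaussian otherwise. For uncertainty quantification, [Sha26, Sections 5 and 6.3] replaces the final cloud by a Gaussian ensemble centered at the hunter and applies a few equally tempered Kalman steps. The procedure is supported there by a two-dimensional experiment.

We ask whether it recovers the posterior, and how many steps it needs. The mechanism is visible for the scalar map $x+x^2$, with truth $0$ and negligible noise. One step sends a narrow Gaussian cloud with mean $u$ and standard deviation $s$ to one with
$$u'\approx u^2-s^2,\qquad s'\approx\sqrt2\,s^2 .$$
Both quantities shrink as in Newton's method. Their ratio $z=u/s$ follows the map $z\mapsto(z^2-1)/\sqrt2$, which contains no small parameter. If the orbit of $z$ escapes, the cloud becomes far narrower than its error. We find the condition that prevents this in $\mathbb R^d$.

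**Contributions.** The forward map is always $C^3$, with at most exponential growth, identifiable, and with linearly independent Hessians at the truth (Assumption 1). The starting cloud has a small fixed width. Its shape is close to a rotation invariant law with exponential tails and kurtosis $\kappa\ge1$, normalized so that Gaussians have $\kappa=1$. Put
$$\kappa_c:=\frac{2(d-1)}{d+2},\qquad n_\gamma:=\log_2\log(1/\gamma).$$

- **(i)** Let $\kappa>\kappa_c$, and let the center be less than $z_c$ standard deviations from the truth, where $z_c$ is explicit. For $L\le\gamma^{-1/2}$, we show that calibration is asymptotically exact if and only if $L/n_\gamma\to\infty$. When $L-n_\gamma\to\infty$, the covariance is asymptotically inflated by the universal factor $L/(L-n_\gamma)$ (Theorem 3.2).
- **(ii)** Both $\kappa_c$ and $z_c$ are sharp. Beyond either threshold we construct an open set of maps on which every $L\le\gamma^{-p}$ fails, for some $p>0$ and along a sequence of intervals of noise levels (Theorem 3.3).
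- **(iii)** We compute the kurtosis of the TSO steady state. We then transfer (i) and (ii) to the finite TSO system with its discontinuous teleportation rule, for Gaussian initial positions and a large swarm whose size is independent of $\gamma$ (Theorem 4.2).

Thus the Gaussian resampling of [Sha26] is justified for $d\le3$. For $d\ge5$ it can destroy a consistency property that the explorer jumps had provided.

**Organization.** Section 2 describes the calibration and its one-step estimates. Section 3 proves the threshold. Section 4 treats the search stage, and Section 5 lists the cases left open.

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. Symmetric matrices are ordered as quadratic forms, and a scalar in such an inequality stands for a multiple of $I$. Matrix square roots are symmetric. The total variation distance $d_{\rm TV}$ takes values in $[0,1]$.

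## 2 Kalman calibration

Let $\mathcal G:\mathbb R^d\to\mathbb R^m$ and $y=\mathcal G(x^\dagger)+\gamma\zeta$, where $\zeta\in\mathbb R^m$ is a fixed noise realization. The prior is $\mathcal N(x_0,\Gamma_0)$. The residual, the objective and the posterior are
$$R(x)=\big(\gamma^{-1}(\mathcal G(x)-y),\ \Gamma_0^{-1/2}(x-x_0)\big),\qquad \Phi=\tfrac12|R|^2,\qquad \pi_\gamma\propto e^{-\Phi}.$$

**Assumption 1.** There are constants $K_{\mathcal G},c_{\mathcal G}>0$ such that:

- (a) $\mathcal G\in C^3$ and $|D^2\mathcal G(x)|+|D^3\mathcal G(x)|\le K_{\mathcal G}e^{K_{\mathcal G}|x|}$;
- (b) $|\mathcal G(x)-\mathcal G(x^\dagger)|\ge c_{\mathcal G}\min(1,|x-x^\dagger|)$;
- (c) the matrices $\nabla^2\mathcal G_1(x^\dagger),\dots,\nabla^2\mathcal G_m(x^\dagger)$ are linearly independent.

By (b), the matrix $J:=D\mathcal G(x^\dagger)$ is injective. The assumption therefore requires $d\le m\le d(d+1)/2$. In this range, (c) holds for an open dense set of second derivatives.

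Set $H=J^\top J$ and $\hat x=x^\dagger+\gamma H^{-1}J^\top\zeta$. The classical Laplace approximation (see, e.g., [SSW20]) gives
$$d_{\rm TV}\big(\pi_\gamma,\mathcal N(\hat x,\gamma^2H^{-1})\big)\to0\qquad(\gamma\to0).\tag{2.1}$$
Indeed, in the variable $v=(x-x^\dagger)/\gamma$, the function $e^{-\Phi}$ converges pointwise to a positive multiple of $e^{-|Jv-\zeta|^2/2}$. By (b), it is at most $Ce^{-c|v|^2}$ on $\{\gamma|v|\le1\}$, and its integral over the complement is at most $C\gamma^{-d}e^{-c/\gamma^2}$.

Let $u_\ell$ and $\Sigma_\ell$ be the mean and covariance of an ensemble $(X^i_\ell)_{i\le N}$. Let $\bar R_\ell$, $\Sigma^{XR}_\ell$ and $\Sigma^{RR}_\ell$ be the corresponding mean and covariances involving $R(X^i_\ell)$. The calibration of [Sha26] is
$$
\begin{aligned}
u_{\ell+1}&=u_\ell-\Sigma^{XR}_\ell(\Sigma^{RR}_\ell+LI)^{-1}\bar R_\ell,\\
\Sigma_{\ell+1}&=\Sigma_\ell-\Sigma^{XR}_\ell(\Sigma^{RR}_\ell+LI)^{-1}(\Sigma^{XR}_\ell)^\top,\\
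X^i_{\ell+1}&=u_{\ell+1}+\Sigma_{\ell+1}^{1/2}\Sigma_\ell^{-1/2}(X^i_\ell-u_\ell).
\end{aligned}\tag{2.2}
$$
Its output is the Gaussian law $\hat\pi_L:=\mathcal N(u_L,\Sigma_L)$.

We normalize covariances by $1/N$. The factor $1/(N-1)$ used in [Sha26] amounts to multiplying $R$ by $\sqrt{N/(N-1)}$ and the reported covariance by $N/(N-1)$. These two changes cancel in the limits below.

**Shape of the cloud.** The points $\xi^i=\Sigma_\ell^{-1/2}(X^i_\ell-u_\ell)$ do not depend on $\ell$. We call their empirical measure $\nu$ the *shape*. The recursion for $(u_\ell,\Sigma_\ell)$ also makes sense for non-atomic shapes with mean $0$ and covariance $I$, and Sections 2 and 3 allow them.

A *reference shape* is a law $\nu_\star$ that is invariant under the orthogonal group, has covariance $I$, and satisfies
$$\int e^{|\xi|}\,d\nu_\star<\infty,\qquad \kappa:=\frac1{d(d+2)}\int|\xi|^4\,d\nu_\star\ge1 .$$
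The number $\kappa$ is Mardia's kurtosis [Mar70] divided by its Gaussian value.

Given $z_\star\in\mathbb R^d$ and $\sigma_\star>0$, we say that a starting cloud is *$\varepsilon$-close to $(\nu_\star,z_\star,\sigma_\star)$* if
$$\big|\sigma_\star^{-1}(u_0-x^\dagger)-z_\star\big|\le\varepsilon,\qquad \|\sigma_\star^{-2}\Sigma_0-I\|\le\varepsilon,\qquad \int e^{|\xi|}d\nu\le1+\int e^{|\xi|}d\nu_\star,$$
and the tensors of third and fourth moments of $\nu$ and $\nu_\star$ differ by at most $\varepsilon$. The starting cloud may depend on $\gamma$.

In all proofs we translate so that $x^\dagger=0$ and $\mathcal G(0)=0$. Then $y=\gamma\zeta$. We put
$$B(x):=\tfrac12D^2\mathcal G(0)[x,x],\qquad \delta:=\gamma\sqrt L,$$
and we only consider $\delta\le1$ and small $\varepsilon$. Constants $c,C>0$ may depend on $\mathcal G$, $x^\dagger$, the prior, $\zeta$, $\nu_\star$ and $z_\star$. Unless stated otherwise, they do not depend on $\sigma_\star$, $\gamma$, $L$ or the starting cloud.

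### 2.1 Regression representation

We drop the index $\ell$ and mark the next step by a prime. Write
$$S=\Sigma^{1/2},\qquad P=\Sigma^{-1},\qquad z=S^{-1}u.$$
For a function $h$ on $\mathbb R^d$, let $h^\perp$ be $h$ minus its $L^2(\nu)$ projection on the affine functions. This defines $h^\perp$ on all of $\mathbb R^d$. Decompose
$$\mathcal G(u+S\xi)=g+A(u+S\xi)+r(\xi),\qquad r=\mathcal G(u+S\,\cdot)^\perp,$$
and set
$$\Omega=\int rr^\top d\nu,\qquad W=(\Omega+\delta^2I)^{-1}.$$
Since $\mathcal G(0)=0$, we have $g=-r(-z)$.

The first two identities below are the statistical linear regression form of the Kalman update [LBD04, GSMS15].

**Lemma 2.1.** *We have*
$$P'=P+A^\top WA+L^{-1}\Gamma_0^{-1},\qquad P'u'=Pu+A^\top W(y-g)+L^{-1}\Gamma_0^{-1}x_0.\tag{2.3}$$
*Moreover, $\|S'S^{-1}\|\le1$ and*
$$|z'|\le\|S'S^{-1}\|\,|z|+|W^{1/2}g|+|W^{1/2}y|+C\|S'\|.\tag{2.4}$$

*Proof.* Let $\mathcal A$ be the matrix with blocks $\gamma^{-1}A$ and $\Gamma_0^{-1/2}$ stacked vertically, and let $\mathsf y=(\gamma^{-1}(y-g),\Gamma_0^{-1/2}x_0)$. Since $r$ is orthogonal to the affine functions,
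$$\bar R=\mathcal Au-\mathsf y,\qquad \Sigma^{XR}=\Sigma\mathcal A^\top,\qquad \Sigma^{RR}+LI=\mathcal A\Sigma\mathcal A^\top+\operatorname{diag}(\gamma^{-2}W^{-1},LI).$$
Thus (2.2) is a linear Kalman update, and the Woodbury identity gives (2.3).

The first identity in (2.3) implies $S'PS'\le I$ and $S'A^\top WAS'\le I$. Multiplying the second identity by $S'$ now gives (2.4). ∎

To control $W^{1/2}g$, define
$$F_\nu(z):=\sup_q\frac{q^\perp(-z)^2}{\|q^\perp\|_\nu^2},$$
where $q(\xi)=\xi^\top Q\xi$ ranges over the nonzero quadratic forms, with $Q$ symmetric. This is the degree-two part of the Christoffel–Darboux kernel of $\nu$ on the diagonal [DX14].

By rotation invariance, the fourth moments of $\nu_\star$ are $\kappa$ times those of $\mathcal N(0,I)$. Hence, for $\nu=\nu_\star$,
$$q^\perp=q-\operatorname{tr}Q,\qquad \|q^\perp\|^2_{\nu_\star}=2\kappa\|Q\|_F^2+(\kappa-1)(\operatorname{tr}Q)^2.\tag{2.5}$$
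In general, $q^\perp$ and its norm depend continuously on the moments of $\nu$ up to order four. For small $\varepsilon$ we therefore have $\|q^\perp\|_\nu\ge\|Q\|_F$, and $F_\nu\to F_{\nu_\star}$ locally uniformly as $\varepsilon\to0$.

### 2.2 Quadratic and linear regimes

The covariance can become very anisotropic. Let $\overline s$ and $\underline s$ be the largest and smallest eigenvalues of $S$, and put
$$\tau:=\overline s^{\,3}/\underline s^{\,2}.$$
This compares the largest cubic term in a Taylor expansion with the smallest quadratic one. Note that $\underline s\le\overline s\le\overline s^{\,2}/\underline s\le\tau$.

**Lemma 2.2.** *There are $\rho_0>0$ and $K\ge1$ such that the following hold whenever $|u|+\tau\le\rho_0$.*

- *(a) $\|A-J\|\le C(|u|+\tau)$ and $|g+B(u)|\le C(|u|^3+\tau|u|+\tau^2)$.*
- *(b) $c\,\underline s^{\,4}\le\Omega\le C\,\overline s^{\,4}$.*
- *(c) If $|z|\le Z$, then $|W^{1/2}g|\le F_\nu(z)^{1/2}+C_Z\tau$.*
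- *(d) $c(\overline s^{\,4}+\delta^2)^{-1}\le P'\le\underline s^{-2}+C(\underline s^{\,4}+\delta^2)^{-1}$.*
- *(e) If $\delta\le\underline s^{\,2}$, then $\underline s'\ge\underline s^{\,2}/K$, $\ \tau'\le K\tau^2$ and $\overline s'/\underline s\le K\tau$.*

*Proof.* Taylor expansion at $u$ gives
$$\mathcal G(u+S\xi)=\mathcal G(u)+D\mathcal G(u)S\xi+q(\xi)+e(\xi),\qquad q(\xi)=\tfrac12D^2\mathcal G(u)[S\xi,S\xi].$$
For small $\rho_0$, Assumption 1(a) gives $|e(\xi)|\le C\overline s^{\,3}|\xi|^3e^{|\xi|/4}$. Consequently, for $|z|\le Z$,
$$r=q^\perp+e^\perp,\qquad \|e^\perp\|_\nu\le\|e\|_\nu\le C\tau\underline s^{\,2},\qquad |e^\perp(-z)|\le C_Z\tau\underline s^{\,2}.\tag{2.6}$$
Only the last bound uses $|z|\le Z$.

The regression coefficients satisfy
$$A=D\mathcal G(u)+\Big(\int(q+e)\xi^\top d\nu\Big)S^{-1}=D\mathcal G(u)+O(\tau),\qquad g=\mathcal G(u)-Au+O(\overline s^{\,2}).$$
Since $\mathcal G(u)-D\mathcal G(u)u=-B(u)+O(|u|^3)$, part (a) follows.

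Let $v\in\mathbb R^m$ be a unit vector. Assumption 1(c) and continuity give $\|\nabla^2(v\cdot\mathcal G)(u)\|_F\ge c$. Therefore
$$\|v\cdot q^\perp\|_\nu\ge\tfrac12\|S\,\nabla^2(v\cdot\mathcal G)(u)\,S\|_F\ge c\,\underline s^{\,2}.$$
Together with (2.6), this yields $c\,\underline s^{\,2}\le\|v\cdot r\|_\nu\le C\overline s^{\,2}$ for small $\rho_0$, which is (b). Next,
$$|v\cdot g|=|v\cdot r(-z)|\le F_\nu(z)^{1/2}\|v\cdot q^\perp\|_\nu+C_Z\tau\underline s^{\,2}\le\big(F_\nu(z)^{1/2}+C_Z\tau\big)\|v\cdot r\|_\nu .$$
This proves (c), because $|W^{1/2}g|\le|\Omega^{-1/2}g|=\sup_v|v\cdot g|/\|v\cdot r\|_\nu$.

Part (d) follows from (2.3), (a), (b) and the injectivity of $J$. If $\delta\le\underline s^{\,2}$, then (d) gives $\overline s'\le C\overline s^{\,2}$ and $\underline s'\ge c\,\underline s^{\,2}$. These imply (e). ∎

Part (e) describes the quadratic regime, in which the width is squared at each step. Once the width has reached the inflated noise level $\delta$, the updates are almost linear.

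**Lemma 2.3.** *For every $K_1\ge1$ there are $\varepsilon_1,C>0$ with the following property. Suppose that at some step $\ell$,*
$$K_1^{-1}\le\delta^2P_\ell\le K_1,\qquad LU\le\varepsilon_1,\quad\text{where }U:=\max(\delta,|u_\ell|).$$
*Put $Q_j=\delta^2P_{\ell+j}$ and $v_j=u_{\ell+j}-\hat x$. Then, for $0\le j\le L$,*
$$\|Q_j-Q_0-jH\|\le CjU,\qquad |Q_jv_j-Q_0v_0|\le CjU^2.$$

*Proof.* We prove by induction that also
$$\tfrac12(Q_0+jH)\le Q_j\le2(Q_0+jH),\qquad |Q_jv_j|\le|Q_0v_0|+U.\tag{2.7}$$
Since $|\hat x|\le C\gamma\le CU$, these bounds imply $|u_{\ell+j}|\le CU$ and $\tau_{\ell+j}\le C\delta$, with $C$ independent of $j$. Lemma 2.2 then gives
$$A=J+O(U),\qquad g=O(U^2),\qquad \delta^2W=I+O(\delta^2).$$
Using (2.3) and $J^\top(y-J\hat x)=0$, we obtain $Q_{j+1}-Q_j=H+O(U)$ and
$$Q_{j+1}v_{j+1}-Q_jv_j=\delta^2A^\top W(y-g-A\hat x)+\gamma^2\Gamma_0^{-1}(x_0-\hat x)=O(U^2).$$
Summation gives the stated bounds at $j+1$. For small $\varepsilon_1$, they imply (2.7) at $j+1$. ∎

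## 3 Kurtosis threshold and critical radius

Subsection 3.1 computes the two thresholds. Subsection 3.2 proves exactness inside them, and Subsection 3.3 proves failure outside them.

### 3.1 The thresholds

Put $D:=\kappa(d+2)-d$, so that $D\ge2$, and
$$F(t):=\frac{(d-1)\,t^4}{2\kappa d}+\frac{(t^2-d)^2}{d\,D}.$$

**Lemma 3.1.** *We have $F_{\nu_\star}(z)=F(|z|)$. At $z=te_1$, the supremum is attained by a linear combination of $\xi_1^2$ and $|\xi|^2$.*

*If $\kappa>\kappa_c$, the equation $F(t)=t^2$ has two positive roots. The larger one, denoted $z_c$, satisfies $F(0)<z_c^2$.*

*Proof.* Write $Q=Q_0+\lambda I/d$ with $\operatorname{tr}Q_0=0$. By (2.5),
$$\|q^\perp\|_{\nu_\star}^2=2\kappa\|Q_0\|_F^2+\frac{\lambda^2D}{d},\qquad q^\perp(-z)=\Big\langle Q_0,\ zz^\top-\frac{|z|^2}dI\Big\rangle+\lambda\,\frac{|z|^2-d}{d}.$$
The Cauchy–Schwarz inequality and its equality case give the first two claims.

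Next, $F(t)-t^2=a_2t^4-a_1t^2+a_0$, where
$$a_2=\frac{d-1}{2\kappa d}+\frac1{dD},\qquad a_1=1+\frac2D\le2,\qquad a_0=F(0)=\frac dD.$$
The discriminant is
$$a_1^2-4a_0a_2=1+\frac4D-\frac{2(d-1)}{\kappa D}=\frac{(\kappa+1)(d+2)(\kappa-\kappa_c)}{\kappa D}.$$
When it is positive, $z_c^2>a_1/(2a_2)>2a_0/a_1\ge a_0$. ∎

The condition $\kappa>\kappa_c$ is the same as $\int|\xi|^4d\nu_\star>2d(d-1)$. For the Gaussian shape it means $d\le3$, and then
$$z_c^2=2+\sqrt{4-d}.$$

### 3.2 Exactness above the threshold

**Theorem 3.2** (Exactness and number of steps). *Let Assumption 1 hold, and let $\nu_\star$ be a reference shape with $\kappa>\kappa_c$. Let $|z_\star|<z_c$. There are $\varepsilon_0,\sigma_0>0$ such that the following hold for each fixed $\sigma_\star\le\sigma_0$, for starting clouds that are $\varepsilon_0$-close to $(\nu_\star,z_\star,\sigma_\star)$, and for $1\le L\le\gamma^{-1/2}$.*

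*(i) There are $\gamma_0,C_\star>0$, depending also on $\sigma_\star$, such that if $\gamma\le\gamma_0$ and $L\ge n_\gamma+1$, then*
$$d_{\rm TV}\Big(\hat\pi_L,\ \mathcal N\Big(\hat x,\ \frac{L}{L-n_\gamma}\,\gamma^2H^{-1}\Big)\Big)\le\frac{C_\star}{\sqrt{L-n_\gamma}}.$$

*(ii) Along any sequence $\gamma\to0$, with $L=L(\gamma)$,*
$$d_{\rm TV}(\hat\pi_L,\pi_\gamma)\to0\quad\Longleftrightarrow\quad L/n_\gamma\to\infty .$$

The first $n_\gamma+O(1)$ steps shrink the cloud, but together they contribute only as much precision as a bounded number of later steps. The main point of the proof is that $z_\ell$ stays bounded during them.

*Proof.* **Step 1: an invariant ball.** By Lemma 3.1, we can choose $Z\in(|z_\star|,z_c)$ with $F(0)<Z^2$ and $F(Z)<Z^2$. Since $F$ is convex as a function of $t^2$, we get $\max_{[0,Z]}F<Z^2$. Hence there are $\omega,\varepsilon_0>0$ such that
$$\sup_{|z|\le Z}F_\nu(z)^{1/2}\le Z-2\omega,\qquad |z_0|\le Z,\qquad \sigma_\star/2\le\underline s_0\le\tau_0\le2\sigma_\star .$$

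Let $\ell_1$ be the smaller of $L$ and the first index $\ell$ with $\underline s_\ell^{\,2}<\delta$. We claim that, for $\ell\le\ell_1$,
$$|z_\ell|\le Z,\qquad K\tau_\ell\le(2K\sigma_\star)^{2^\ell},\qquad \underline s_\ell/K\ge\big(\sigma_\star/(2K)\big)^{2^\ell}.\tag{3.1}$$
Take $\sigma_0$ so small that $2K\le\sigma_0^{-1/9}$. Then (3.1) implies
$$\sigma_\star^{(10/9)2^\ell}\le\underline s_\ell\le\tau_\ell\le\sigma_\star^{(8/9)2^\ell}.\tag{3.2}$$

Assume (3.1) at some $\ell<\ell_1$. Since $|u_\ell|\le Z\tau_\ell$, Lemma 2.2 applies when $\sigma_0$ is small. Its part (e) gives the last two bounds in (3.1) at $\ell+1$. By part (b) and (3.2),
$$|W^{1/2}y|\le C\min\big(L^{-1/2},\gamma\underline s_\ell^{-2}\big)\le C\min\big(L^{-1/2},\gamma\sigma_\star^{-2^{L+1}}\big).$$
The right side tends to $0$ with $\gamma$, uniformly in $L$. It is therefore at most $\omega$ for $\gamma\le\gamma_0$. Now (2.4) and parts (c) and (e) give
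$$|z_{\ell+1}|\le(Z-2\omega)+\omega+C\tau_\ell\le Z$$
for small $\sigma_0$. This proves (3.1).

From here on, constants may depend on $\sigma_\star$. We have $\gamma\le\delta\le\gamma^{3/4}$, so $\ell_1\ge1$ for small $\gamma$. Since $\underline s_{\ell_1-1}^{\,2}\ge\delta$, Lemma 2.2(e) and (3.2) give
$$\underline s_{\ell_1}\ge\delta/K,\qquad \ell_1\le n_\gamma+C.$$
If $\ell_1<L$, then also $\underline s_{\ell_1}^{\,2}<\delta$. In that case (3.2) gives
$$|\ell_1-n_\gamma|\le C,\qquad \tau_{\ell_1}\le\underline s_{\ell_1}^{\,4/5}\le\delta^{2/5}.$$

**Step 2: the transition.** Suppose that $\ell_1<L$. Lemma 2.2(d) gives
$$c\delta\le\underline s_{\ell_1+1}\le\overline s_{\ell_1+1}\le C\delta^{4/5},$$
so $\tau_{\ell_1+1}\le C\delta^{2/5}$. By (2.4), Lemma 2.2(c) and $|W^{1/2}y|\le|\zeta|$, we have $|z_{\ell_1+1}|\le C$. Lemma 2.2 thus applies once more. At $\ell_2:=\ell_1+2$ the same estimates yield
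$$c\le\delta^2P_{\ell_2}\le C,\qquad |z_{\ell_2}|\le C,\qquad |u_{\ell_2}|\le C\delta .$$

**Step 3: the linear regime.** Put $k=L-n_\gamma$. If $L\ge\ell_1+2$, apply Lemma 2.3 at step $\ell_2$. Here $U\le C\delta$, $\ LU\le C\gamma^{1/4}$ and $L-\ell_2=k+O(1)$. We obtain
$$\delta^2P_L=kH+O(1),\qquad \delta^2P_L(u_L-\hat x)=O(\delta).\tag{3.3}$$

Part (i) is trivial for bounded $k$, after enlarging $C_\star$. For large $k$ we have $L\ge\ell_1+2$, and (3.3) gives
$$\Sigma_L=\frac{\delta^2}{k}\big(H^{-1}+O(1/k)\big),\qquad |u_L-\hat x|\le\frac{C\delta}{k}.$$
The relative entropy between the two Gaussians in (i) is therefore $O(1/k)$. Pinsker's inequality proves (i).

If $L/n_\gamma\to\infty$, then (i) and (2.1) give the convergence in (ii).

Conversely, by (2.1), that convergence forces $\gamma^2P_L\to H$. Suppose that $L\le Mn_\gamma$ along a subsequence, with $M\ge1$. After passing to a further subsequence, one of the following holds.

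- The sequence $L$ is bounded. Then $\ell_1=L$ eventually, and (3.2) gives $\gamma^2P_L\to0$.
- We have $L\to\infty$. Steps 1 and 2 give $\delta^2P_L\le C$ when $L<\ell_1+2$, and (3.3) applies otherwise. In both cases $\gamma^2P_L\le(1-1/M)H+C/L$.

Both alternatives contradict $\gamma^2P_L\to H$. ∎

### 3.3 Failure beyond the threshold

**Theorem 3.3** (Sharpness). *Let $m=d$, and let $\nu_\star$ be a reference shape. Suppose that either $\kappa<\kappa_c$ and $z_\star$ is arbitrary, or $\kappa>\kappa_c$ and $|z_\star|>z_c$. There are a smooth map $\mathcal G^\circ$ and $\varepsilon_0,\sigma_0>0$ with the following properties.*

*Every $\mathcal G$ with $\|\mathcal G-\mathcal G^\circ\|_{C^3(\mathbb R^d)}\le\varepsilon_0$ satisfies Assumption 1. For each $\sigma_\star\le\sigma_0$ there are $\theta\in(0,1/4)$ and $p>0$ such that, for every such $\mathcal G$,*
$$d_{\rm TV}(\hat\pi_L,\pi_\gamma)\to1\qquad\text{as }\gamma\to0\text{ within }\ \bigcup_{j\ge1}\big[\theta^{2^j},(2\theta)^{2^j}\big].$$
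*The convergence is uniform over $1\le L\le\gamma^{-p}$ and over starting clouds that are $\varepsilon_0$-close to $(\nu_\star,z_\star,\sigma_\star)$.*

*If in addition $L/n_\gamma\to\infty$, then $\gamma^{-2}\Sigma_L\to H^{-1}$, while $|u_L-x^\dagger|\ge\gamma^{1-p}$ eventually.*

In the last case the reported covariance is correct, but the mean is wrong by a diverging number of posterior standard deviations. The intervals have constant length and constant spacing in the variable $\log\log(1/\gamma)$. We make no claim about the noise levels between them.

*Proof.* For given $\gamma$ and $L$, we let the recursion continue beyond $\ell=L$ when convenient. Rotate so that $z_\star=t_0e_1$ with $t_0\ge0$.

**Step 1: a quadratic map with an escaping orbit.** For $b\ne0$, define
$$B_1^\circ(x)=x_1^2-b\sum_{i\ge2}x_i^2,\qquad B_i^\circ(x)=\sqrt{v/\kappa}\;x_1x_i\quad(i\ge2),$$
where $v>0$ is the variance of $B^\circ_1$ under $\nu_\star$. Under $\nu_\star$, the vector $B^\circ$ has covariance $vI$ and mean $-we_1$, where $w=(d-1)b-1$. Its Hessians are linearly independent, and $B^\circ(x)\neq0$ for $x\ne0$. Put
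$$\psi(t)=\frac{t^2+w}{\sqrt v},\qquad t_{\ell+1}=\psi(t_\ell).$$
We claim that $b$ can be chosen so that $t_\ell\to\infty$.

Suppose first that $\kappa<\kappa_c$, which forces $d\ge5$. Take $b=3/(d-1)$. Then $w=2$, and (2.5) gives
$$v=2\kappa\Big(1+\frac9{d-1}\Big)+4(\kappa-1)=\frac{12\kappa}{\kappa_c}-4<8 .$$
Thus $t_1>0$ and $\psi(t)\ge\sqrt{8/v}\;t$, which proves the claim in this case.

Suppose next that $\kappa>\kappa_c$ and $t_0>z_c$. Let $q$ be the extremal form of Lemma 3.1 at $t_0e_1$, with the sign for which $q^\perp(t_0e_1)>0$. The function $t\mapsto q^\perp(te_1)/\|q^\perp\|_{\nu_\star}$ equals $F(t_0)^{1/2}>t_0$ at $t_0$. It is at most $F(z_c)^{1/2}=z_c$ at $z_c$. Its coefficient of $t^2$ is therefore positive, so $q$ is a positive multiple of $B_1^\circ$ for some real $b$.

If $b=0$, perturb it slightly. We still have $\psi(t_0)>t_0$, and $\psi(z_c)\le z_c$ holds for every $b$. The convex function $\psi(t)-t$ is then positive and increasing on $[t_0,\infty)$. Hence $t_\ell\to\infty$.

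Set $\mathcal G^\circ(x)=x+\chi(x)B^\circ(x)$. Here $\chi$ is a smooth compactly supported cutoff, equal to $1$ near $0$, with $|\chi(x)B^\circ(x)|\le|x|/2$. On a small $C^3$ neighborhood of $\mathcal G^\circ$, Assumption 1 and Lemma 2.2 hold with uniform constants, and
$$c|x|^2\le|J^{-1}B(x)|\le C|x|^2.$$

**Step 2: following the orbit for finitely many steps.** When $|u|+\tau\le\rho_0$, the matrix $A$ is invertible. Put $u^\sharp=A^{-1}(y-g)$. By (2.3) and Lemma 2.2(a),
$$
\begin{aligned}
u'&=u^\sharp+\Sigma'P(u-u^\sharp)+L^{-1}\Sigma'\Gamma_0^{-1}(x_0-u^\sharp),\\
u^\sharp&=J^{-1}B(u)+O(|u|^3+\tau|u|+\tau^2+\delta).
\end{aligned}\tag{3.4}
$$
If $\delta\le\underline s^{\,2}$, then $\delta\le\tau^2$ and $\|\Sigma'\|\|P\|\le C\tau^2$. After enlarging $K$, we conclude that Lemma 2.2(e) applies and
$$|u|^2/K\le|u'|\le K|u|^2\qquad\text{whenever }\ \delta\le\underline s^{\,2}\ \text{ and }\ K\tau\le|u|\le1/K .\tag{3.5}$$

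Fix $\ell_0$ with $t:=t_{\ell_0}\ge64K^2$. Define $s_0=\sigma_\star$ and $s_{\ell+1}=\sqrt v\,s_\ell^2$. We claim that, for $\ell\le\ell_0$,
$$S_\ell/s_\ell\to I,\qquad u_\ell/s_\ell\to t_\ell e_1\qquad\text{as }(\varepsilon_0,\ \sigma_\star,\ \delta/s_{\ell_0})\to0 .$$
This holds at $\ell=0$. If it holds at some $\ell<\ell_0$, then (2.5), (2.6) and Lemma 2.2(a) give
$$A\to I,\qquad \Omega/s_\ell^4\to vI,\qquad -g/s_\ell^2=r(-z_\ell)/s_\ell^2\to(t_\ell^2+w)e_1 .$$
By (2.3), $s_\ell^4P_{\ell+1}\to I/v$. By the first line of (3.4), $u_{\ell+1}/s_\ell^2\to(t_\ell^2+w)e_1$. This is the claim at $\ell+1$.

Write $s=s_{\ell_0}$. We can thus choose $\varepsilon_0$ and $\sigma_0$ so that, for $\sigma_\star\le\sigma_0$ and all sufficiently small $\delta$,
$$s/2\le\underline s_{\ell_0}\le\tau_{\ell_0}\le2s,\qquad ts/2\le|u_{\ell_0}|\le2ts .\tag{3.6}$$

**Step 3: the error outgrows the width.** Put $\theta=2Ks$ and $p=\log2/\log(1/\theta)$. Decrease $\sigma_0$ so that $(32K^2)^2\theta\le1$ and $2t\theta<1$.

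Let $n=2^j$ be large, and suppose that $\theta^{2n}\le\gamma\le(2\theta)^{2n}$ and $L\le\gamma^{-p}$. Then
$$L\le4^n,\qquad \theta^{2n}\le\delta\le(8\theta^2)^n\le\big(\theta/(4K^2)\big)^n.\tag{3.7}$$
For $0\le i\le j$, the state at step $\ell_0+i$ satisfies
$$K\tau\le\theta^{2^i},\qquad \frac{\underline s}K\ge\Big(\frac{\theta}{4K^2}\Big)^{2^i},\qquad \frac{|u|}K\ge(16\theta)^{2^i},\qquad K|u|\le(t\theta)^{2^i}.\tag{3.8}$$
For $i=0$ this follows from (3.6). For $i<j$, the bounds (3.7) and (3.8) imply the conditions in (3.5). Lemma 2.2(e) and (3.5) then give (3.8) at $i+1$.

Now consider the step from $\ell_*:=\ell_0+j$ to $\ell_*+1$. At $\ell_*$ we have $\tau^2\le\delta\le\underline s$. Lemma 2.2(d) therefore gives $c\le\delta^2P'\le C$, and
$$\|\Sigma'\|\|P\|\le C\delta^2/\underline s^{\,2}\le C(32K^2\theta)^{2n}\le C\theta^n .$$
By (3.7) and (3.8), we also have $\tau\le\theta^n\le16^{-n}|u|$ and $\delta\le32^{-n}|u|^2$. Thus (3.4) yields $u'=J^{-1}B(u)+o(|u|^2)$ as $n\to\infty$. It follows that $U:=|u_{\ell_*+1}|$ satisfies
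$$U\ge c\,32^n\delta,\qquad LU\le C(2t\theta)^{2n}\to0 .\tag{3.9}$$

**Step 4: the remaining steps do not repair the error.** Suppose first that $L\le\ell_*$. The covariances decrease with $\ell$, so
$$\underline s_L/\gamma\ge\underline s_{\ell_*}/\gamma\ge(16K^2\theta)^{-n}\to\infty.$$
The ball of radius $(\gamma\underline s_L)^{1/2}$ about $0$ then has $\hat\pi_L$-mass tending to $0$. By (2.1), its posterior mass tends to $1$.

Suppose now that $L>\ell_*$. By (3.9), Lemma 2.3 applies at step $\ell_*+1$. It gives
$$\delta^2P_L=(L-\ell_*)H+O(1),\qquad |\delta^2P_L(u_L-\hat x)|\ge cU-CLU^2\ge cU/2.$$
Hence
$$|u_L-\hat x|\ge cU/L\ge c\,8^n\delta .$$
Both $\Sigma_L$ and $\gamma^2H^{-1}$ are at most $C\delta^2$. By (2.1), $d_{\rm TV}(\hat\pi_L,\pi_\gamma)\to1$. Moreover, $|u_L|\ge4^n\gamma\ge\gamma^{1-p}$ for large $n$.

Finally, $\ell_*\le n_\gamma+\ell_0$. If $L/n_\gamma\to\infty$, we are eventually in the second case, and $\gamma^2P_L\to H$. ∎

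## 4 Uncertainty quantification via TSO

We now show that the search stage produces the clouds of Section 3, with $z_\star=0$. Let
$$\mathfrak m_t=\frac{\sum_iX^i_te^{-\alpha\Phi(X^i_t)}}{\sum_ie^{-\alpha\Phi(X^i_t)}},$$
and let $\mathrm M_t$ be a fixed convex combination of $\mathfrak m_t$ and the hunter's position $Y_t$. The TSO system of [Sha26] is
$$
\begin{aligned}
dX^i_t={}&-\eta_1(X^i_t-\mathfrak m_t)\,dt-\eta_2(X^i_t-Y_t)\,dt+\sigma\,dW^i_t\\
&+\int_{\mathbb R^d}\big[(1-\cos\phi)(\mathrm M_{t-}-X^i_{t-})+\sigma_J\sin\phi\;\xi\big]\,N^i(dt,d\xi),\\
dY_t={}&-\beta(Y_t-\mathfrak m_t)\,dt+(\mathfrak m_{t-}-Y_{t-})\,\mathbf 1_{\{\Phi(\mathfrak m_{t-})<\Phi(Y_{t-})\}}\,dN^Y_t .
\end{aligned}\tag{4.1}
$$
The $W^i$ are Brownian motions. The $N^i$ are Poisson measures with rate $\lambda_J$ and standard Gaussian marks, and $N^Y$ is a Poisson clock. All these noises are independent. We take $\alpha,\eta_1,\beta,\sigma,\sigma_J,\lambda_J>0$, $\ \eta_2\ge0$ and $\phi\in(0,\pi/2)$, and put $a=\eta_1+\eta_2$.

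The drift is locally Lipschitz with linear growth, and there are finitely many jumps in bounded time. Hence (4.1) has a unique global solution, without any smoothing of the indicator.

### 4.1 Steady state

Freeze $\mathfrak m$ and $Y$ at a common point, and let $U_t$ be the displacement of one explorer from it. As in [Sha26, Section 2.2], we condition on the jump times. If the process is run from time $-\infty$, then $U_t$ is conditionally $\mathcal N(0,V_tI)$, where
$$\dot V=\sigma^2-2aV\quad\text{between jumps},\qquad V\mapsto V\cos^2\phi+\sigma_J^2\sin^2\phi\quad\text{at jumps}.$$
The stationary variable $V$ lies between $\sigma^2/(2a)$ and $\sigma_J^2$. Its mean is the variance found in [Sha26],
$$\sigma_\star^2=\frac{\sigma^2+\lambda_J\sigma_J^2\sin^2\phi}{2a+\lambda_J\sin^2\phi}.$$
Applying the generator to $(V-\sigma_\star^2)^2$ and taking stationary expectations gives
$$0=-\big(4a+\lambda_J(1-\cos^4\phi)\big)\operatorname{Var}V+\lambda_J(\sigma_J^2-\sigma_\star^2)^2\sin^4\phi .$$
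The stationary law $\nu_{\rm TSO}$ of $U/\sigma_\star$ is therefore a reference shape, with kurtosis
$$\kappa_{\rm TSO}=\frac{\mathbb EV^2}{\sigma_\star^4}=1+\frac{\lambda_J\sin^4\phi}{4a+\lambda_J(1-\cos^4\phi)}\Big(\frac{\sigma_J^2}{\sigma_\star^2}-1\Big)^2 .\tag{4.2}$$
Multiplying $\sigma$ and $\sigma_J$ by a common factor changes $\sigma_\star$ and leaves $\nu_{\rm TSO}$ unchanged.

Under the variance-matching condition $\sigma^2=2a\sigma_J^2$, the shape is Gaussian. On the other hand, the choice
$$a=1,\qquad\lambda_J=\tfrac14,\qquad\phi=\tfrac\pi3,\qquad\sigma_J=4\sigma\tag{4.3}$$
gives $\sigma_J^2/\sigma_\star^2=35/4$ and $\kappa_{\rm TSO}>2.9$. This exceeds $\kappa_c$ in every dimension, since $\kappa_c<2$.

### 4.2 From the search stage to the posterior

We run (4.1) until time $T$ and compare two starting clouds. Both have mean $Y_T$ and the empirical covariance of the explorers.

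- The *retained cloud* is the explorer cloud translated to have mean $Y_T$. Its reference shape is $\nu_\star=\nu_{\rm TSO}$.
- The *Gaussian cloud*, used in [Sha26, Section 6.3], takes as its shape $N$ fresh independent standard Gaussian points, centered and whitened. Its reference shape is $\nu_\star=\mathcal N(0,I)$.

**Lemma 4.1.** *Let Assumption 1 hold. Let the $X_0^i$ be i.i.d. with any nondegenerate Gaussian law and independent of the noises, and let $Y_0$ be deterministic. Fix $\varepsilon,\iota>0$.*

*For all sufficiently large $T$, and then all sufficiently large $N$, there is $\gamma_0>0$ such that the following holds with probability at least $1-\iota$. For every $\gamma\le\gamma_0$, each of the two clouds is $\varepsilon$-close to $(\nu_\star,0,\sigma_\star)$, with its own reference shape $\nu_\star$.*

The first step is a finite-particle version of the quantitative Laplace principle of [FKR24].

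*Proof.* Fix $h\in(0,1/4)$, and choose $\rho>0$ so that $|\mathcal G(x)|\le c_{\mathcal G}h/2$ for $|x|\le\rho$. If $|x'|\le\rho$, $\ |x|\ge h$ and $\gamma$ is small, then
$$\Phi(x)-\Phi(x')\ge ch^2/\gamma^2+\tfrac12|\Gamma_0^{-1/2}(x-x_0)|^2-C .$$
Thus, for fixed $N$ and small $\gamma$,
$$\min_i|X^i_t|\le\rho\quad\Longrightarrow\quad|\mathfrak m_t|\le h+C_\alpha Ne^{-\alpha ch^2/\gamma^2}\le2h .\tag{4.4}$$

Write $X^i=U^i+E^i$. Here $U^i$ starts from $X^i_0$ and solves the explorer equation with $\mathfrak m=Y=0$. The processes $U^i$ are i.i.d. and do not depend on $\gamma$. Each $E^i$ starts at $0$ and moves, by drift at rate $a$ and by jumps, toward convex combinations of $\mathfrak m$ and $Y$. All explorers with no jump in $[0,T]$ share one continuous path $E^i=E$.

Put $R_0=|Y_0|+1$, and take a finite $\rho/2$-net of the ball of radius $R_0$. For each net point $x$, consider the event that explorer $i$ has no jump in $[0,T]$ and
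$$\sup_{t\le T}|U^i_t+x|<\rho/2.$$
It has positive probability, because the initial law and Wiener measure have full support. With probability tending to one as $N\to\infty$, every net point has such an explorer. We work on this event.

As long as $|E_t|\le R_0$, one of these explorers lies within $\rho$ of $0$. By (4.4), both $\mathfrak m$ and its left limits then have norm at most $2h$. Up to such a time,
$$|Y_t|\le2h+e^{-\beta t}|Y_0|,\qquad \max_i|E^i_t|\le2h+|Y_0|<R_0 .$$
The first bound survives teleportation, which places the hunter at $\mathfrak m_{t-}$. By the continuity of $E$, these bounds hold on all of $[0,T]$.

On $[T/2,T]$, the targets of $E^i$ lie in the ball of radius $2h+e^{-\beta T/2}R_0$. The distance from $E^i$ to that ball decays at least at rate $a$. Hence
$$\max_i|E^i_T|\le2h+(e^{-\beta T/2}+e^{-aT/2})R_0 .$$

Couple $U^i$ with a stationary copy $\tilde U^i$ driven by the same noise. Then $|U_T^i-\tilde U_T^i|\le e^{-aT}\Delta_i$, where the $\Delta_i=|U^i_0-\tilde U^i_0|$ are i.i.d. with Gaussian tails. Given $\varepsilon'>0$, we can therefore choose $h$ small and $T$ large so that
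$$|Y_T|\le\varepsilon',\qquad |X^i_T-\tilde U^i_T|\le\varepsilon'(1+\Delta_i)\quad\text{for all }i .$$

The pairs $(\tilde U^i_T,\Delta_i)$ are i.i.d. and do not depend on $\gamma$. They have all exponential moments, bounded uniformly in $T$. For small $\varepsilon'$ and large $N$, the law of large numbers now gives the required covariance, moment and exponential bounds with probability at least $1-\iota/2$. For the Gaussian cloud, we also apply it to the fresh Gaussian points. ∎

**Theorem 4.2** (TSO followed by calibration). *Initialize TSO as in Lemma 4.1, and fix $\iota>0$. Fix its parameters up to a common factor in $(\sigma,\sigma_J)$. Let $\kappa=\kappa_{\rm TSO}$ for the retained cloud and $\kappa=1$ for the Gaussian cloud.*

*In each case below, take $\sigma_\star$ sufficiently small, then $T$ sufficiently large, and then $N$ sufficiently large. These choices may depend on $\mathcal G$, but not on $\gamma$. With probability at least $1-\iota$:*

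- *(i) If $\kappa>\kappa_c$ and $\mathcal G$ satisfies Assumption 1, the conclusions of Theorem 3.2 hold for $L\le\gamma^{-1/2}$.*
- *(ii) If $\kappa<\kappa_c$ and $\mathcal G$ is one of the maps given by Theorem 3.3 for $z_\star=0$, the conclusions of that theorem hold.*

*In particular, the Gaussian cloud falls under (i) for $d\le3$ and under (ii) for $d\ge5$. The retained cloud with parameters (4.3) falls under (i) in every dimension.*

*Proof.* The shape $\nu_\star$ does not depend on the common factor. Take $\varepsilon_0$ and $\sigma_0$ from Theorem 3.2 or Theorem 3.3 with $z_\star=0$. Choose $\sigma_\star\le\sigma_0$, and apply Lemma 4.1 with $\varepsilon=\varepsilon_0$. ∎

**Remark 4.1.** The threshold can also be crossed without tuning the jumps. Place half of the calibration particles at the hunter, and draw the others from a Gaussian with twice the covariance. The reference shape is then the equal mixture of the point mass at $0$ and $\mathcal N(0,2I)$. It has $\kappa=2>\kappa_c$ for every $d$.

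## 5 Concluding Remarks

Under Assumption 1, the small-noise accuracy of equally tempered calibration from a narrow, nearly isotropic cloud is governed by three quantities: the kurtosis, the standardized distance to the truth, and the ratio $L/n_\gamma$. The two kinds of agents in TSO control the first two. The explorer jumps supply the kurtosis, and the hunter supplies the center.

Several cases remain open.

- We do not treat the boundaries $\kappa=\kappa_c$ and $|z_\star|=z_c$. The first includes Gaussian clouds in dimension four.
- Linearly dependent Hessians are excluded. They occur whenever $m>d(d+1)/2$, and also in the two-parameter example of [Sha26].
- The proofs use the fact that (2.2) preserves the shape. They do not cover updates with perturbed observations or unequal tempering steps.
- Lemma 4.1 concerns the continuous-time system and is qualitative. The swarm size is independent of $\gamma$, but it may be very large.
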